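# RIGIDITY OF THE DOMAINS OF THE ISHIKAWA-TYPE MONOTONE CQ ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Shang and Wang stated a strong convergence theorem for an Ishikawa-type monotone CQ algorithm on an arbitrary closed convex subset $C$ of a uniformly convex and uniformly smooth Banach space [Banach J. Math. Anal. 2 (2008), 1–10]. The algorithm evaluates the mapping at a point which need not lie in $C$. For parameters $0\le\alpha_n<1$ and $0<\beta_n\le1$, with some $\beta_n<1$, we show that it is defined for all their mappings and starting points exactly when the duality mapping takes $C$ onto a convex set. We then prove two rigidity results for such sets. (1) On a separable space of dimension at least three, for a generic uniformly convex and uniformly smooth norm, they are only the whole space, the balls centred at the origin and the intervals of lines through the origin. (2) In $L_p$, $1<p<\infty$, $p\ne2$, such a set contains $y1_{\{xy\ge0\}}$ whenever it contains $x$ and $y$. In $L_p[0,1]$, three suitable points force it to contain a ball.

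*Mathematics Subject Classification.* Primary 47H09; Secondary 47J25, 46B20, 46E30.

*Key words and phrases.* Relatively nonexpansive mapping, monotone CQ method, duality mapping, generalized projection, generic norm.

## 1. Introduction

CQ methods obtain strong convergence to a fixed point by projecting the starting point onto a sequence of convex sets. They were carried from Hilbert spaces to Banach spaces by forming averages in the dual space. This paper determines how far that transfer can go for the Ishikawa iteration.

In 2003, Nakajo and Takahashi [1] gave a CQ version of the Mann iteration for a nonexpansive self-mapping $T$ of a closed convex subset $C$ of a Hilbert space. In 2006, Martinez-Yanes and Xu [2] gave an Ishikawa version, in which $T$ is also evaluated at

$$z_n=\beta_nx_n+(1-\beta_n)Tx_n. \tag{1.1}$$

In 2005, Matsushita and Takahashi [3] extended the method of [1] to relatively nonexpansive mappings in a Banach space $E$ with duality mapping $J$. In 2007, Qin and Su [4] combined the two ideas in the following scheme (the notation is recalled in Section 2):

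$$\begin{cases}x_0\in C,\\ z_n=J^{-1}(\beta_nJx_n+(1-\beta_n)JTx_n),\\ y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JTz_n),\\ C_n=\{z\in C:\phi(z,y_n)\le\alpha_n\phi(z,x_n)+(1-\alpha_n)\phi(z,z_n)\},\\ Q_n=\{z\in C:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\ x_{n+1}=\Pi_{C_n\cap Q_n}x_0.\end{cases} \tag{1.2}$$

In 2008, Su, Shang and Wang [5] studied the monotone CQ version. It differs from (1.2) in that, for $n\ge1$,

$$\begin{cases}C_n=\{z\in C_{n-1}\cap Q_{n-1}:\phi(z,y_n)\le\alpha_n\phi(z,x_n)+(1-\alpha_n)\phi(z,z_n)\},\\ Q_n=\{z\in C_{n-1}\cap Q_{n-1}:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\}.\end{cases} \tag{1.3}$$

They stated the following theorem, which appears in [4] for (1.2) and uniformly continuous $T$.

**Theorem 1.1 (SSW).** *Suppose that $C$ is a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space, and that $T:C\to C$ is continuous, relatively nonexpansive and has a fixed point. If $\alpha_n,\beta_n\in[0,1]$, $\limsup\alpha_n<1$ and $\beta_n\to1$, then the sequence given by (1.3) converges strongly to $\Pi_{F(T)}x_0$.*

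Later work on related schemes weakened the assumptions on the mappings and on the space; see [6, 7]. Our concern is the assumption on $C$. The point (1.1) lies in $C$ by convexity. The point $z_n$ of (1.2) and (1.3) may not, and then $Tz_n$ has no meaning.

This cannot happen if $JC$ is convex. We call a nonempty closed convex set $C$ *doubly convex* if $JC$ is convex. These sets also arise elsewhere: by a theorem of Kohsaka and Takahashi [8], they are the closed convex sets which are sunny generalized nonexpansive retracts. The analogous condition for Bregman distances was studied by Bauschke, Wang, Ye and Yuan [9].

The closest structural results that we know concern linear subspaces. Calvert [10] showed that a closed subspace is doubly convex exactly when it is the range of a contractive linear projection. Ando [11] described these ranges in $L_p$. Bosznay and Garay [12] showed that, for most norms on $\mathbb R^d$, $d\ge3$, no proper subspace of dimension at least two is such a range; see also Kobos [13].

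We treat arbitrary closed convex sets, and obtain results in three respects.

(1) If $0\le\alpha_n<1$, $0<\beta_n\le1$ and some $\beta_n<1$, then double convexity is necessary for the algorithm to be always defined (Theorem 3.1). For such parameters, Theorem 1.1 as stated holds only in Hilbert spaces (Corollary 3.2).

(2) On a separable space of dimension at least three, a generic uniformly convex and uniformly smooth norm has no doubly convex sets except the obvious ones (Theorem 3.3). This extends the phenomenon of [12] from subspaces to all closed convex sets, and to infinite dimensions.

(3) In $L_p$, $p\ne2$, doubly convex sets obey a truncation rule (Theorem 3.4). For nonatomic measures, a proper doubly convex set with an interior point therefore lies between two balls centred at the origin, the ratio of whose radii depends only on $p$ (Theorem 3.5).

Part (1) is elementary, and the main results are (2) and (3). The algorithm itself can be repaired by one extra projection in each step (Remark 3.8).

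## 2. Preliminaries

Throughout, $E$ is a real, uniformly convex and uniformly smooth Banach space. The duality mapping $J:E\to E^*$ is the derivative of $\frac12\|\cdot\|^2$. It is a norm-preserving, strictly monotone bijection, and $J(sx)=sJx$ for all real $s$. Its inverse is the duality mapping of $E^*$, and both are uniformly continuous on bounded sets.

Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2.$$
The function $u\mapsto\phi(c,J^{-1}u)$ is convex, with derivative $2(J^{-1}u-c)$. Hence, for $0\le\theta\le1$,

$$\phi\big(c,J^{-1}(\theta Jx+(1-\theta)Jy)\big)\le\theta\phi(c,x)+(1-\theta)\phi(c,y), \tag{2.1}$$

and

$$\phi(c,w)-\phi(c,x)\le2\langle w-c,Jw-Jx\rangle. \tag{2.2}$$

Let $C\subset E$ be nonempty, closed and convex. The generalized projection $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$. A mapping $T:C\to C$ with fixed point set $F(T)$ is *relatively nonexpansive* if the following two conditions hold:

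- $\phi(e,Tx)\le\phi(e,x)$ for all $e\in F(T)$ and $x\in C$;
- if $x_k\rightharpoonup x$ in $C$ and $x_k-Tx_k\to0$, then $x\in F(T)$.

**Remark 2.1.** A set $C$ is doubly convex in $E$ if and only if $JC$ is doubly convex in $E^*$. Since $J$ is a homogeneous homeomorphism, double convexity is preserved by scalar multiples, nonempty intersections and closures of increasing unions. The space $E$, the closed balls centred at $0$, and the nonempty closed convex subsets of lines through $0$ are always doubly convex. We call these sets *trivial*.

**Lemma 2.2** (Kamimura and Takahashi [14]). *If $\phi(x_k,y_k)\to0$ and one of the two sequences is bounded, then $x_k-y_k\to0$.*

**Lemma 2.3** (Alber [15]). *A point $z\in C$ equals $\Pi_Cx$ if and only if $\langle z-c,Jx-Jz\rangle\ge0$ for all $c\in C$. Moreover,*
$$\phi(c,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(c,x)\qquad(c\in C).$$

It follows that $\Pi_C$ is bounded on bounded sets. For $z=\Pi_Cx$ and $z'=\Pi_Cx'$ we also get
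$$\tfrac12\phi(z,z')\le\langle z-z',Jz-Jz'\rangle\le\langle z-z',Jx-Jx'\rangle.$$
By Lemma 2.2, $\Pi_C$ is therefore uniformly continuous on bounded sets. Applying these facts in $E^*$ gives the next lemma; the retraction in it is the one used in [8].

**Lemma 2.4.** *If $C$ is doubly convex, then $R=J^{-1}\Pi_{JC}J$ is a continuous retraction of $E$ onto $C$. A point $z\in C$ equals $Ry$ if and only if*
$$\langle y-z,Jc-Jz\rangle\le0\qquad(c\in C). \tag{2.3}$$

**Remark 2.5.** Suppose that $z_0,\dots,z_n\in C$ in (1.2) or (1.3). The inequalities defining $C_n$ and $Q_n$ are affine in $z$, so these sets are closed and convex. By Lemma 2.3 and induction, a point of $C$ which satisfies the inequalities defining $C_0,\dots,C_n$ lies in $C_n\cap Q_n$. By (2.1), every fixed point of a relatively nonexpansive $T$ does so. Thus, when $F(T)\neq\emptyset$, the only obstacle to continuing the iteration is that $z_n\notin C$ for some $n$. In that case we say that the algorithm *breaks down*.

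In the real space $L_p(\mu)$, with $1<p<\infty$ and $q=p/(p-1)$, we have $Jy=\|y\|^{2-p}|y|^{p-1}\operatorname{sgn}y$. Consequently, if $1_By\ne0$,

$$J^{-1}(1_BJy)=\left(\frac{\|y\|}{\|1_By\|}\right)^{2-p}1_By. \tag{2.4}$$

## 3. Main results

We first identify the domains on which the algorithms are defined. Taking $\beta_n$ very close to $1$, or equal to $1$ for a long time, does not enlarge this class.

**Theorem 3.1.** *Let $C\subset E$ be nonempty, closed and convex. Fix $\alpha_n\in[0,1)$ and $\beta_n\in(0,1]$, with $\beta_n<1$ for at least one $n$. For each of the algorithms (1.2) and (1.3), the following are equivalent.*

*(i) The algorithm does not break down for any $x_0\in C$ and any continuous relatively nonexpansive $T:C\to C$ with $F(T)\ne\emptyset$.*

*(ii) $C$ is doubly convex.*

*If (ii) fails, a breakdown occurs for a uniformly continuous $T$ with exactly one fixed point.*

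*Proof.* If (ii) holds, then $Jz_n\in JC$ at every step, and (i) follows from Remark 2.5.

Suppose that (ii) fails. Let $m$ be the first index with $\beta_m<1$, and put $\beta=\beta_m$. Since $JC$ is closed and not convex, some open segment has its endpoints in $JC$ and misses $JC$. Thus there are distinct $x_0,e\in C$ such that

$$J^{-1}(\beta Jx+(1-\beta)Je)\notin C \tag{3.1}$$

for $x=x_0$, and hence for all $x$ near $x_0$. If $m=0$, the constant mapping $T\equiv e$ gives a breakdown.

Let $m\ge1$. For $0<\lambda\le1$ define
$$S_\lambda x=\Pi_CJ^{-1}((1-\lambda)Jx+\lambda Je).$$
Consider a mapping $Tx=S_{\lambda(x)}x$ with $\lambda(x)\ge\lambda_0>0$. By (2.1) and Lemma 2.3, $\phi(e,Tx)\le(1-\lambda_0)\phi(e,x)$. If $\{v_k\}\subset C$ is bounded and $v_k-Tv_k\to0$, then $\phi(e,v_k)-\phi(e,Tv_k)\to0$, so $v_k\to e$. Hence $T$ is relatively nonexpansive and $F(T)=\{e\}$.

Run the first $m$ steps with $T=S_\lambda$, where $\lambda$ is constant. These steps are defined because $z_j=x_j$ for $j<m$. We claim that $x_1,\dots,x_m\to x_0$ as $\lambda\to0$.

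Assume this for the indices $j\le k$, where $k<m$. Fix $s\in(0,1)$, and put
$$c=x_0+s(e-x_0),\qquad w_j=J^{-1}((1-\lambda)Jx_j+\lambda Je).$$
By Lemma 2.3 and (2.2),
$$\phi(c,S_\lambda x_j)-\phi(c,x_j)\le2\lambda\langle w_j-c,Je-Jx_j\rangle.$$
The pairing tends to $-s\langle e-x_0,Je-Jx_0\rangle<0$. So for small $\lambda$, (2.1) gives $\phi(c,y_j)\le\phi(c,x_j)$ for all $j\le k$. By Remark 2.5, $c\in C_k\cap Q_k$, whence $\phi(x_{k+1},x_0)\le\phi(c,x_0)$. Since $s$ is arbitrarily small, the claim follows from Lemma 2.2.

Fix $\lambda=\lambda_0$ so small that $x_{m-1}\ne e$ and (3.1) holds for $x=x_m$. Since $\alpha_{m-1}<1$, we have $y_{m-1}\ne x_{m-1}$. Thus $x_{m-1}\notin C_{m-1}$, and $x_m\ne x_{m-1}$. Moreover $x_j=\Pi_{Q_j}x_0$ and $x_{j+1}\in Q_j$, so
$$\phi(x_{j+1},x_0)\ge\phi(x_j,x_0)+\phi(x_{j+1},x_j).$$
Therefore $x_m\notin X:=\{x_0,\dots,x_{m-1}\}$. Put
$$\lambda(x)=\min\left\{1,\ \lambda_0+\frac{\operatorname{dist}(x,X)}{\operatorname{dist}(x_m,X)}\right\},\qquad Tx=S_{\lambda(x)}x.$$
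This mapping is uniformly continuous on bounded sets and constant outside a bounded set, so it is uniformly continuous. It generates the same points $x_0,\dots,x_m$, and $Tx_m=e$. By (3.1), $z_m\notin C$. □

The following consequence is elementary and may be folklore.

**Corollary 3.2.** *If $E$ is not a Hilbert space, then some closed ball of $E$ is not doubly convex. On this ball both algorithms can break down, for every choice of parameters as in Theorem 3.1.*

*Proof.* Suppose that all closed balls are doubly convex. Let $\|e\|=1$ and $b\in E$. By smoothness, the half-space $\{x:\langle x-b,Je\rangle\ge0\}$ is the closure of the increasing union of the balls with centre $b+ne$ and radius $n$. By Remark 2.1, all closed half-spaces are doubly convex, and hence so are all closed segments.

Let $u,v\in E^*$ be linearly independent and $0<t<1$. The segment from $J^{-1}u$ to $J^{-1}(v/t)$ is doubly convex, so for some $\theta_t\in[0,1]$,
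$$J^{-1}((1-t)u+v)=(1-\theta_t)J^{-1}u+(\theta_t/t)J^{-1}v.$$
The left side stays bounded as $t\to0$, so $\theta_t\to0$. Thus $J^{-1}(u+v)\in J^{-1}u+\mathbb RJ^{-1}v$. Exchanging $u$ and $v$ gives $J^{-1}(u+v)=J^{-1}u+J^{-1}v$. Hence $J$ is linear, and $\|x\|^2=\langle x,Jx\rangle$ satisfies the parallelogram law. □

For most norms much more is true. Let $\mathcal N$ be the set of equivalent norms on $E$ which are uniformly convex and uniformly smooth, with the metric
$$d(N,N')=\sup_{x\ne0}\big|\log\big(N(x)/N'(x)\big)\big|.$$

**Theorem 3.3.** *Let $E$ be separable, with $3\le\dim E\le\infty$. There is a dense $G_\delta$ subset $\mathcal G$ of $\mathcal N$ such that, for every $N\in\mathcal G$, the doubly convex subsets of $(E,N)$ are exactly*

*(a) the space $E$;*

*(b) the closed $N$-balls centred at $0$;*

*(c) the nonempty closed convex subsets of lines through $0$.*

*In particular, such norms exist arbitrarily close to the Euclidean norms of $\mathbb R^3$ and $\ell_2$. For them, both algorithms can break down on every other nonempty closed convex set, for every choice of parameters as in Theorem 3.1.*

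*Proof.* The norms in $\mathcal G$ will almost have a crease along each member of a dense family of hyperplanes. We shall show that this forces the retraction of Lemma 2.4 to be radial. Write $|\cdot|$ for the original norm and its dual norm, and $J_N$ for the duality mapping of $N$.

*Step 1. The space $\mathcal N$.* The set of all equivalent norms is complete for $d$. By the standard characterizations (see [16]), such a norm lies in $\mathcal N$ exactly when, for every integer $k\ge1$,
$$\inf\{N(x)^2+N(y)^2-2N(\tfrac{x+y}2)^2:\ |x|,|y|\le1,\ |x-y|\ge1/k\}>0$$
and, for some $\tau>0$,
$$\sup\{N(x+h)+N(x-h)-2N(x):\ |x|=1,\ |h|\le\tau\}<\tau/k.$$
For fixed $k$ both conditions are open. So $\mathcal N$ is a $G_\delta$ subset of a complete metric space, and is a Baire space.

If $N'\to N$ in $\mathcal N$, then $J_{N'}\to J_N$ uniformly on bounded sets. Indeed, put $f=N^2/2$ and $\Delta=|N'^2-N^2|/2$. For $|h|=1$ and $\tau>0$, convexity gives
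$$\langle h,J_{N'}x-J_Nx\rangle\le\left[\frac{f(x+\tau h)-f(x)}\tau-\langle h,J_Nx\rangle\right]+\frac{\Delta(x+\tau h)+\Delta(x)}\tau.$$
For $x$ in a bounded set, the bracket is uniformly small when $\tau$ is small. For fixed $\tau$, the last term tends to $0$ uniformly.

*Step 2. The set $\mathcal G$.* Since $E$ is separable and reflexive, there is a countable dense set $A=-A$ in $E^*\setminus\{0\}$. For $a\in A$ and $k\ge1$ put
$$Z(a,k)=\{(z,v):\ a(z)=0,\ 1/k\le|z|\le k,\ |v|\le k,\ a(v)\ge1/k\}.$$
Let $\mathcal O(a,k)$ consist of those $N\in\mathcal N$ for which there are $t\in(0,1)$ and $\kappa>0$ with

$$\sup_{(z,v)\in Z(a,k)}\left|\frac{J_N(z+tv)-J_Nz}{\kappa}-N(z)a\right|<\frac1k, \tag{3.2}$$

where $\sup\emptyset=0$. By Step 1, $\mathcal O(a,k)$ is open.

To see that it is dense, take $N\in\mathcal N$, $\kappa>0$ and $0<t<1$, and define
$$N_t(x)=N(x)+\kappa\sqrt{a(x)^2+t^4N(x)^2}.$$
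This norm is uniformly convex, being the sum of $N$ and an equivalent norm. Its derivative at $x\ne0$ is
$$\nabla N_t(x)=\nabla N(x)+\kappa\,\frac{a(x)a+t^4N(x)\nabla N(x)}{\sqrt{a(x)^2+t^4N(x)^2}}.$$
The derivative is uniformly continuous on the unit sphere, so $N_t\in\mathcal N$. Also $d(N,N_t)\to0$ as $\kappa\to0$, uniformly in $t$.

Now fix $\kappa$ and let $t\to0$. For $(z,v)\in Z(a,k)$ we have $a(z+tv)\ge t/k$, whereas $t^2N(z+tv)=O(t^2)$. Hence, uniformly on $Z(a,k)$,
$$J_{N_t}(z+tv)=N_t(z+tv)\,\nabla N_t(z+tv)\longrightarrow J_Nz+\kappa N(z)a.$$
On the other hand, $N_t(z)=(1+\kappa t^2)N(z)$ and $J_{N_t}z=(1+\kappa t^2)^2J_Nz$. Thus $N_t\in\mathcal O(a,k)$ for small $t$.

By Baire's theorem, $\mathcal G=\bigcap_{a,k}\mathcal O(a,k)$ is a dense $G_\delta$ set. From now on fix $N=\|\cdot\|\in\mathcal G$ and write $J=J_N$. The sets (a)–(c) are doubly convex by Remark 2.1. Let $C$ be doubly convex and not contained in a line through $0$, and let $R$ be its retraction from Lemma 2.4.

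*Step 3. If $a\in A$ takes both signs on $C$, $Ry\ne0$ and $a(Ry)=0$, then $a(y)=0$.*

Put $z=Ry$, choose $x\in C$ with $a(x)>0$, and let $v=x-z$. For large $k$ we have $(z,v)\in Z(a,k)$. Take $t$ and $\kappa$ as in (3.2). Since $C$ is convex, $z+tv\in C$, and (2.3) gives
$$\langle y-z,J(z+tv)-Jz\rangle\le0.$$
By (3.2), $\|z\|\,a(y-z)\le|y-z|/k$. Letting $k\to\infty$ gives $a(y)\le0$. The same argument applies to $-a$.

*Step 4. If $y$ and $z=Ry$ are linearly independent, then $R$ maps a neighbourhood of $y$ into $\mathbb Rz$.*

Choose $a_0\in E^*$ with $a_0(z)=0$ and $a_0(y)=1$. Choose a ball $U$ about $y$ on which $a_0\ge1/2$ and $R$ does not vanish. Suppose that $z'=Ry'\notin\mathbb Rz$ for some $y'\in U$.

Take $b\in E^*$ with $b(z)=1$ and $b(z')=-1$. For small $\varepsilon\neq0$ of a suitable sign, the functional $a=a_0+\varepsilon b$ satisfies
$$a(z)a(z')<0,\qquad\inf_Ua>0.$$
These conditions are open, so some $a\in A$ satisfies them. This $a$ takes both signs on $C$. By continuity, there is $y''\in[y,y']\subset U$ with $a(Ry'')=0$. Step 3 gives $a(y'')=0$, a contradiction.

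*Step 5. $Ry\in\mathbb Ry$ for every $y\ne0$.*

The open set $G=\{y:Ry\ne0\}$ is connected. This is clear if $0\notin C$, since then $G=E$. If $0\in C$, then (2.3) gives
$$G=\bigcup_{c\in C\setminus\{0\}}\{y:\langle y,Jc\rangle>0\}.$$
Two of these half-spaces meet unless they are opposite. In that case both meet a third, because $C$ is not contained in a line.

Suppose that $y_0$ and $z=Ry_0$ are linearly independent. The line $\mathbb Rz$ has codimension at least two, so $G'=G\setminus\mathbb Rz$ is still connected. The set
$$W=\{y\in G':Ry\in\mathbb Rz\}$$
contains $y_0$ and is closed in $G'$. For $y\in W$ the vectors $y$ and $Ry$ are independent, so $W$ is open by Step 4. Hence $W=G'$. But any $c\in C\setminus\mathbb Rz$ lies in $G'\setminus W$, since $Rc=c$. This is a contradiction.

*Step 6. $C$ is a ball centred at $0$ or the whole space.*

By Step 5 and continuity, $R0$ lies on every line through $0$. So $0=R0\in C$. For a unit vector $y$ put
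$$\rho(y)=\sup\{s\ge0:sy\in C\}\in[0,\infty].$$
If $s>\rho(y)$, then $R(sy)=\lambda y$ with $\lambda\le\rho(y)<s$. Now (2.3) gives $\langle y,Jc\rangle\le\lambda\le\rho(y)$ for all $c\in C$. Therefore, for unit vectors $y,y'$ with $\langle y,Jy'\rangle>0$,

$$\rho(y)\ge\langle y,Jy'\rangle\,\rho(y'). \tag{3.3}$$

Join two given unit vectors by a Lipschitz path on the unit sphere. Divide it by points $y_0,\dots,y_n$ with $\|y_{i+1}-y_i\|=O(1/n)$. By the uniform continuity of $J$,
$$0\le1-\langle y_{i+1},Jy_i\rangle\le\langle y_{i+1}-y_i,Jy_{i+1}-Jy_i\rangle=o(1/n),$$
uniformly in $i$. So (3.3) gives $\rho(y_n)\ge(1-o(1/n))^n\rho(y_0)$. Letting $n\to\infty$ and exchanging the endpoints, we see that $\rho$ is constant.

This proves the classification. The assertion about the algorithms follows from Theorem 3.1. □

The restriction on the dimension is necessary. In a plane, $J$ maps each half-plane bounded by a line through $0$ onto another such half-plane.

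We turn to $L_p$. Here nontrivial doubly convex sets do exist, for example the positive cone. All of them obey the following rule.

**Theorem 3.4.** *Let $1<p<\infty$, $p\ne2$, and let $C\subset L_p(\mu)$ be doubly convex. Then*
$$y\,1_{\{xy\ge0\}}\in C\qquad\text{for all }x,y\in C.$$

*Proof.* Multiplication by a measurable function with values $\pm1$ commutes with $J$. We may therefore assume that

$$x\ge0,\qquad y\ge0\ \text{ on }\{x=0\}. \tag{3.4}$$

We must then show that $y^+\in C$.

*Step 1. If $p>2$, then $y^+\in C$.*

We move from $x$ towards $y$ by small ordinary averages, and after each one we take a much smaller dual average with $x$. In the limit, the only effect of the dual averages is to stop the values from crossing zero.

There is nothing to prove if $x=0$, or if $y^+=0\in C$. Excluding these cases, define
$$c=\begin{cases}\operatorname{dist}(0,C),&0\notin C,\\[2pt] \frac12\min_{0\le\sigma\le1}\|(\sigma x+(1-\sigma)y)^+\|,&0\in C.\end{cases}$$
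Then $c>0$. In the second case this holds because $(\sigma x+(1-\sigma)y)^+$ dominates $(1-\sigma)y^+$ and equals $x$ at $\sigma=1$.

Put $r=p-1>1$, $M(s)=|s|^r\operatorname{sgn}s$ and $g=x+|y|$. Let $\delta\to0$ along a sequence, and set $t=\delta^{(1+r)/2}$ and $n=\lceil(\delta t)^{-1/2}\rceil$. Then

$$\delta^r/t\to0,\qquad n\delta\to\infty,\qquad nt\to0. \tag{3.5}$$

Define
$$w_0=x,\qquad v_k=(1-\delta)w_k+\delta y,\qquad w_{k+1}=J^{-1}((1-t)Jv_k+tJx).$$
All these points lie in $C$ and have norm at most $\|g\|$. In particular $\big|\|w_{k+1}\|-\|v_k\|\big|\le2t\|g\|$.

Whenever $\|v_k\|\ge c$ and $\delta$ is small, the formula for $J$ gives

$$M(w_{k+1})=a_kM(v_k)+b_kx^r,\qquad|a_k-1|\le Lt,\qquad t/L\le b_k\le Lt. \tag{3.6}$$

Here
$$a_k=(1-t)\left(\frac{\|w_{k+1}\|}{\|v_k\|}\right)^{p-2},\qquad b_k=t\left(\frac{\|w_{k+1}\|}{\|x\|}\right)^{p-2},$$
and $L$ does not depend on $k$ or $\delta$.

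We check by induction that, for small $\delta$, (3.6) holds for all $k\le n$. Suppose that it holds for the indices $j<k$. Then, for $j\le k$,

$$\max\{|w_j|,g\}\le(1+2Lt)^jg\le2g. \tag{3.7}$$

Since $x\ge0$, we also have $w_{j+1}\ge a_j^{1/r}v_j\ge v_j-2Ltg$ for $j<k$. With $\ell_j=y+(1-\delta)^j(x-y)$, this yields

$$w_k\ge\ell_k-2Lntg,\qquad v_k\ge\ell_{k+1}-2Lntg. \tag{3.8}$$

If $0\in C$, it follows that $\|v_k\|\ge\|\ell_{k+1}^+\|-2Lnt\|g\|\ge c$. If $0\notin C$, then $\|v_k\|\ge c$ because $v_k\in C$. The induction is complete.

Next we show that $w_n\to y^+$ almost everywhere. Fix a point of the measure space outside a null set, and regard the functions as numbers.

By (3.5) and (3.8), $\liminf w_n\ge y$. If $y<0$, then $x>0$ by (3.4), so $tx^r/L\ge2\delta^r|y|^r$ for small $\delta$. In this case $w_k\ge0$ implies $v_k\ge-\delta|y|$, and then $w_{k+1}\ge0$ by (3.6). So $w_n\ge0$. In all cases, $\liminf w_n\ge y^+$.

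For the upper bound, fix a number $Y>y^+$ and put $V_k=\max\{v_k,Y\}$. By (3.6),
$$M(w_{k+1})\le V_k^r\big(1+Lt(1+x^r/Y^r)\big).$$
Together with (3.7), this gives $w_{k+1}\le V_k+L't$, with $L'$ independent of $k$ and $\delta$. Since $y<Y$,
$$(w_{k+1}-Y)^+\le(1-\delta)(w_k-Y)^++L't.$$
Hence $(w_n-Y)^+\le(1-\delta)^nx+L'nt\to0$.

Thus $w_n\to y^+$ almost everywhere. By (3.7) and dominated convergence, $w_n\to y^+$ in norm. Since $C$ is closed, $y^+\in C$.

*Step 2. If $p>2$, then also $u:=(Jy)^+\in JC$.*

If $0\in C$, this follows from Step 1, because by (2.4) $J^{-1}u$ lies on the segment $[0,y^+]$. Suppose that $0\notin C$, and put
$$D=\{z\in C:\ z\ge0,\ z=0\text{ on }\{y<0\}\}.$$
This set contains $y^+$. Since $J$ preserves signs, $JD$ is closed and convex. Let $Jz$ be the point of $JD$ nearest to $u$ in norm, and note that $z\ne0$.

For $0<s<1$ put $u_s=(1-s)Jz+sJy\in JC$ and $y_s=J^{-1}u_s$. Then
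$$u_s^+=Jz+s(u-Jz),\qquad u_s^-=s(Jy)^-.$$
The pair $x,y_s$ satisfies (3.4), so Step 1 gives $y_s^+\in D$. By (2.4) applied in $L_q$,
$$J(y_s^+)=\left(\frac{\|u_s\|}{\|u_s^+\|}\right)^{2-q}u_s^+=(1+O(s^q))\,u_s^+\qquad(s\to0).$$
Consequently $\|u-J(y_s^+)\|\le(1-s)\|u-Jz\|+o(s)$. The choice of $z$ forces $u=Jz\in JC$.

*Step 3. The case $p<2$.* The set $JC$ is doubly convex in $L_q$, where $q>2$, and the pair $Jx,Jy$ satisfies (3.4). The duality mapping of $L_q$ is $J^{-1}$. So Step 2 gives $y^+=(J^{-1}Jy)^+\in J^{-1}(JC)=C$. □

**Theorem 3.5.** *Let $\mu$ be nonatomic, $1<p<\infty$, $p\ne2$, and $K_p=8^{1/(2-\min\{p,q\})}$. Let $C\subset L_p(\mu)$ be doubly convex. Assume that $C$ has an interior point, or that $\bigcup_{\lambda>0}\lambda C$ is dense. Then, for every $y\in C$:*

*(i) $hy\in C$ for every measurable $h$ with $0\le h\le1$;*

*(ii) $C$ contains the closed ball with centre $0$ and radius $\|y\|/K_p$.*

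*In particular, either $C=L_p(\mu)$, or $C$ lies between two balls centred at $0$ whose radii have ratio $K_p$.*

*Proof.* We first show that the first assumption implies the second. Suppose that $C$ contains the closed ball with centre $a$ and radius $4\varepsilon$. Partition the measure space into sets $A_1,\dots,A_n$ with $\|1_{A_k}a\|\le\varepsilon$. Let $v$ be supported in $A_k$, with $\|v\|\le\varepsilon$. The points
$$a-1_{A_k}a+v\qquad\text{and}\qquad x_j=a-1_{A_k}a-2\cdot1_{A_j}a\quad(j\ne k)$$
belong to $C$. Truncate the first point successively by each $x_j$, using Theorem 3.4. The truncation by $x_j$ removes exactly the part on $A_j$, so $v\in C$. By convexity, $C$ contains the ball with centre $0$ and radius $\varepsilon/n$.

We may thus assume that $\bigcup_{\lambda>0}\lambda C$ is dense. The same is then true of $JC$ in $L_q$.

(i) Let $B$ be measurable. Choose $x_k\in C$ and $\lambda_k>0$ such that $\lambda_kx_k\to(1_B-1_{B^c})y$ almost everywhere. By dominated convergence, $y1_{\{x_ky\ge0\}}\to1_By$ in norm. So $1_By\in C$ by Theorem 3.4. Every $h$ as in (i) is a uniform limit of convex combinations of indicator functions, and (i) follows. In particular $0\in C$. The same conclusions hold for $JC$.

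(ii) Replacing $C$ by $JC$ if necessary, we may assume that $p<2$. Let $y,v\in C\setminus\{0\}$. Partition the measure space into $B_1,B_2$ with $\|1_{B_i}y\|=2^{-1/p}\|y\|$. By (i),
$$y_i=\tfrac12\big(1_{B_i}v+1_{B_i^c}y\big)\in C,\qquad\|y_i\|\ge\tfrac14\|y\|,\qquad\|1_{B_i}y_i\|\le\tfrac12\|v\|.$$
By (i) for $JC$, we have $J^{-1}(1_{B_i}Jy_i)\in C$. Since $0\in C$, formula (2.4) gives
$$\tfrac\Lambda2\,1_{B_i}v\in C,\qquad\text{where }\Lambda=\left(\frac{\|y\|}{2\|v\|}\right)^{2-p}.$$
Averaging over $i$, we obtain $\frac\Lambda4v\in C$.

If $\|v\|<\|y\|/K_p$, then $\Lambda>8/2^{2-p}>4$, so $v$ is not the last point of $C$ on its ray. Since $C$ is closed, every ray from $0$ which meets $C\setminus\{0\}$ therefore stays in $C$ up to norm $\|y\|/K_p$. The union of these rays is dense, and (ii) follows. □

Thus even a triangle may be contained in no small doubly convex set.

**Example 3.6.** Let $1<p<\infty$, $p\ne2$. *Every doubly convex subset $C$ of $L_p[0,1]$ which contains the three functions $1$, $\omega$ and $-1-\omega$ of $\omega\in[0,1]$ contains the ball with centre $0$ and radius $1/K_p$.*

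Indeed, $0\in C$, so the closure $Y$ of $\bigcup_nnC$ is a doubly convex cone by Remark 2.1. It contains all affine functions. Apply Theorem 3.4 in $Y$ to the pairs $(x,y)=\pm(\omega-c,\,1)$. We get $\pm1_{[c,1]}\in Y$ for every $c\in[0,1]$. So $Y$ contains all step functions, and $Y=L_p[0,1]$. Theorem 3.5(ii) with $y=1$ gives the assertion.

The next example shows that $K_p$ cannot be replaced by $1$, or by a constant independent of $p$.

**Example 3.7.** Let $1<p<2$, and let $w$ be a weight on $[0,1]$ with $0<a=\operatorname{ess\,inf}w\le b=\operatorname{ess\,sup}w<\infty$. *The set $C=\{x\in L_p[0,1]:\int w|x|^p\le1\}$ is doubly convex if and only if $a/b\ge2-p$.*

The formula for $J^{-1}$ shows that $JC=\{u:|u|^q\in D\}$, where
$$D=\Big\{f\in L_1:\ f\ge0,\ \int wf\le\Big(\int f\Big)^{2-p}\Big\}.$$
The set $D$ is convex because $0<2-p<1$. Let $0\le f'\le f$ and $s=\int f'/\int f\in(0,1)$. The inequality $\int wf'\le s^{2-p}\int wf$ is equivalent to

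$$(s^{p-2}-1)\int wf'\le\int w(f-f'). \tag{3.9}$$

Suppose that $a\ge(2-p)b$. Then (3.9) holds, because $s^{p-1}-s\le(2-p)(1-s)$. Hence $0\le f'\le f\in D$ implies $f'\in D$. Since $|\cdot|^q$ is convex, $JC$ is convex.

Conversely, let $C$ be doubly convex; we may assume $a<b$. For small $\varepsilon>0$ and $0<s<1$, take $f'\ge0$ supported in $\{w\ge b-\varepsilon\}$ and $f-f'\ge0$ supported in $\{w\le a+\varepsilon\}$, with $\int f'=s\int f>0$. Scale them so that $\int wf=(\int f)^{2-p}$. Theorem 3.5(i) for $JC$ gives $f'\in D$, which is (3.9). Thus
$$(b-\varepsilon)(s^{p-1}-s)\le(a+\varepsilon)(1-s).$$
Dividing by $1-s$ and letting $s\to1$ and $\varepsilon\to0$, we get $(2-p)b\le a$.

When $a/b=2-p$, the outer and inner radii of $C$ have ratio $(2-p)^{-1/p}$. This exceeds $1$ and tends to infinity as $p\to2$. The set $JC$ has the same ratio in $L_q$.

**Remark 3.8.** The breakdowns above concern (1.2) and (1.3) as they are written. They do not occur when $\beta_n\equiv1$, since $T$ is never evaluated at $y_n$. For general $\beta_n$, one may instead define
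$$z_n=\Pi_CJ^{-1}(\beta_nJx_n+(1-\beta_n)JTx_n),$$
a device used for the Mann iteration by Matsushita and Takahashi [17]. The proof in [5] uses the formula for $z_n$ only to bound $\phi(x_{n+1},z_n)$ from above, and by Lemma 2.3 the projection does not increase this quantity. With this change, Theorem 1.1 holds on every nonempty closed convex set. Without it, for the norms of Theorem 3.3 and parameters as in Theorem 3.1, it holds only on the trivial sets.
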